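\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\Kfix}{K_{\rm fix}}
\newcommand{\Kfit}{K_{\rm fit}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Sharp Primitive Counts for Exact Gaussian Representation\\ of Multimodal Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shared set of normalized Gaussian primitives can represent several images of different resolutions at once. Cai, Jiang and Cao proved that a sufficiently large set reproduces all native observations exactly, but gave no bound on its size. We determine how many primitives are needed. Let the scalar channels have observation ranks $r_1\ge\dots\ge r_M$. If the geometry is fixed before the data are seen, the answer is exactly $r_1$. If centers and covariances are fitted to the data, then for arbitrary linear observations of planar grids of side at most $n$ the answer is
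\[
 \max_{1\le j\le M}\frac{r_1+\dots+r_j}{5+j}+O(Mn^{5/3}).
\]
The remainder is at most $10Mn$ for complete images. This many primitives suffice for \emph{every} input, while any number below the leading term fails for almost every input. In particular, all square $N$-pixel grayscale images are reproduced by $N/6+O(\sqrt N)$ primitives, and all color images by $3N/8+O(\sqrt N)$. The corresponding formula holds in every dimension $d\ge2$ and is false on the line.
\end{abstract}

\section{Introduction}

Multimodal sensors often observe one scene at different resolutions. Gaussian Primitive Fusion \citep{cai2026} handles such inputs by fitting one set of normalized Gaussians to all of them, with common centers and covariances and separate coefficients for each channel. Its theoretical basis is the first part of Theorem~A.1 in that paper: for finitely many bounded linear observation maps, some finite shared dictionary reproduces all compatible observations. The proof passes to the limit along lattices of isotropic Gaussians. It does not say how many primitives are required, nor what is gained by fitting or sharing their geometry.

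Counting parameters gives a necessary condition. A planar primitive has five geometric parameters and one coefficient per channel, so $K$ primitives can match at most $(5+j)K$ independent observations in any $j$ channels. Sufficiency is a different matter. A full-rank Jacobian reaches only an open set of inputs, and the standard passage from an open set to all inputs doubles the number of terms. Some loss can be unavoidable: a weighted Gaussian on the line has three parameters, yet $N$ samples of alternating sign require more than $N/2$ Gaussians.

We show that on grids of dimension at least two there is no loss at leading order. We cut the grid into thin slices and repeat one group of Gaussians from slice to slice along a lattice vector. The resulting signal is nearly constant along parallel lattice lines, so it can be cancelled with one extra Gaussian per line. This yields a representation of the zero image that can be perturbed in every direction, and rescaling then reaches every image. The contributions are as follows:
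\begin{enumerate}[leftmargin=1.5em,itemsep=1pt]
\item We replace ``sufficiently large'' in the theorem of \citet{cai2026} by the optimal size, the largest observation rank. Almost every geometry of this size works.
\item Our main result shows that fitted geometry attains the parameter-counting bound for all inputs, up to $O(Mn^{d-1/3})$ primitives. It allows a different grid and an arbitrary linear degradation in each channel, and both point samples and exact pixel averages.
\item We reduce the remainder to $10Mn$ for complete planar images. We also show that neither the hypothesis $d\ge2$ nor a remainder of order $n^{d-1}$ can be dropped from the general statement.
\end{enumerate}

\section{Related Work}

\paragraph{Gaussian representation and approximation.}
The closest result is the existence theorem of \citet{cai2026}. For unnormalized Gaussians and point samples, interpolation with one term per sample is classical \citep{micchelli1986}, and our fixed-geometry statement is an elementary extension of this fact. Nonlinear approximation rates are studied by \citet{hangelbroek2009} for isotropic Gaussians, by \citet{erb2019} for anisotropic ones, and by \citet{darrow2026} on the line. Those results concern targets with some regularity. Here the data are arbitrary and the error is zero.

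\paragraph{Generic rank and exact interpolation.}
\citet{blekherman2014} bound the maximal real rank with respect to a variety by twice the generic rank. A similar factor of two appears in the memory-capacity theorem of \citet{madden2023}. For $N$ samples and planar Gaussians, doubling cannot give fewer than $N/3$ terms. \citet{buczynski2026} recently removed this factor asymptotically for three-way tensors. Their criterion is that a decomposition of zero with surjective differential bounds the rank of every point. We use the same criterion. Our work lies in constructing such a decomposition of almost minimal length for shared Gaussians, and in carrying it through normalization and pixel averaging.

\paragraph{Degeneration methods.}
Bounding a Jacobian rank by letting each term dominate on its own region is the tropical method of \citet{draisma2006}; the diagram-cutting method of \citet{dumnicki2007} is closely related. Lemma~\ref{lem:cut}(ii) and Lemma~\ref{lem:rank} adapt these ideas. The averaging over slopes in Lemma~\ref{lem:slices} is a second-moment argument of the kind common in discrepancy theory. The one-dimensional obstruction comes from the zero count of \citet{kalai2010}.

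\section{Exact Gaussian Representation}
\label{sec:model}

\subsection{Shared Gaussian fields}
Fix $\Omega=[0,1]^d$ and $\epsilon>0$. A \emph{geometry} with $K$ primitives consists of centers $p_k\in\R^d$ and covariances $\Sigma_k\succ0$. It has $q=d(d+3)/2$ parameters per primitive. Following \citet{cai2026}, set
\begin{equation}
 g_k(x)=e^{-\frac12(x-p_k)^\top\Sigma_k^{-1}(x-p_k)},\qquad
 \phi_k=\frac{g_k}{\epsilon+\sum_jg_j},\qquad
 \widehat f_m=\sum_{k=1}^Kc_{k,m}\phi_k,
\end{equation}
with real coefficients $c_{k,m}$. The index $m=1,\dots,M$ runs over scalar channels, so a color image counts as three.

\subsection{Native observations}
Channel $m$ is observed through a bounded linear map $\cH_m:C(\Omega)\to\R^{s_m}$ of rank $r_m\ge1$. This includes maps bounded on $L^2(\Omega)$, since restriction to the dense subspace $C(\Omega)$ preserves their range. An input $y\in\mathcal Y=\prod_m\operatorname{range}\cH_m$ is \emph{reproduced} if $\cH_m\widehat f_m=y_m$ for all $m$.

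A \emph{grid observation of side at most $n$} is a map $\cH=D\mathcal O$ of the following form. The cube $\Omega$ is divided uniformly into $n_1\times\dots\times n_d$ cells with all $n_i\le n$. The map $\mathcal O$ lists either the values at all cell centers or the means over all cells, and $D$ is any real matrix. This covers both observation models of \citet{cai2026}, including noninteger resolution ratios, as well as discrete blurs and masks. We call $\cH$ a \emph{complete image} if $D=I$ or, more generally, if $D$ averages over the cells of a coarser uniform grid whose resolutions divide $n_1,\dots,n_d$.

\subsection{Primitive counts}
Let $\Kfix$ be the least size of a single geometry that reproduces every $y\in\mathcal Y$. Let $\Kfit$ be the least $K$ such that every $y\in\mathcal Y$ is reproduced by some geometry, depending on $y$, with at most $K$ primitives. The parameter-counting threshold is
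\begin{equation}
 \kappa=\max_{\emptyset\ne I\subseteq\{1,\dots,M\}}\frac{\sum_{m\in I}r_m}{q+|I|}.
 \label{eq:kappa}
\end{equation}
The exact-reproduction statement of \citet{cai2026} is $\Kfix<\infty$. Theorem~\ref{thm:main} (Appendix~\ref{app:theory}) gives $\Kfix=\max_mr_m$ and, for grid observations in dimension $d\ge2$,
\begin{equation}
 \kappa\le\Kfit\le\kappa+(d+104)\,Mn^{d-1/3}.
\end{equation}

\section{Consequences for Multimodal Images}

\subsection{Quantitative comparisons}
Table~\ref{tab:counts} evaluates the theorem in the plane. The finer modality has $N=n^2$ pixels, and the second modality is a scalar grid observation of side at most $n$ and rank $N'\le N$.

\begin{table}[h]\centering
\caption{Optimal primitive counts. The last column is accurate to $O(N^{5/6})$ in general and to $O(\sqrt N)$ for complete images.}
\label{tab:counts}
\begin{tabular}{lcc}\toprule
Input & Fixed geometry & Fitted geometry\\\midrule
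Grayscale & $N$ & $N/6$\\
Color & $N$ & $3N/8$\\
Grayscale and a second modality & $N$ & $\max\{N/6,\ (N+N')/7\}$\\
Color and a second modality & $N$ & $\max\{3N/8,\ (3N+N')/9\}$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Discussion}
\paragraph{Effect of shared geometry.}
Two grayscale images of equal size need asymptotically $2N/7$ shared primitives, against $N/3$ in total for separate geometries. A second modality is free at leading order when $N'\le N/6$ beside a grayscale image, and when $N'\le3N/8$ beside a color image. An infrared image at half the visible resolution in each direction meets the latter condition.

\paragraph{Scope.}
Like the original theorem, ours concerns exact representation with unrestricted real coefficients. The fitted construction uses narrow primitives and very large coefficients. It gives no guarantee on conditioning, on values between observations, or on gradient-based fitting. The second part of the theorem of \citet{cai2026}, a displacement inequality that is already sharp, is not used or changed.

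\section{Conclusion}
Exact reproduction by a fixed Gaussian dictionary is governed by the largest observation rank. With fitted geometry on grids of dimension at least two, it is governed at leading order by the parameter count~\eqref{eq:kappa}, even for the worst input. For fixed $M$ and $d$, the worst-case remainder has order between $n^{d-1}$ and $n^{d-1/3}$. Its exact order remains open.

\appendix
\numberwithin{equation}{section}
\section{Primitive counts and exact reproduction}
\label{app:theory}

We keep the notation of Section~\ref{sec:model}. Two standard facts are used repeatedly. A matrix depending real-analytically on a point of a connected open set attains its maximal rank almost everywhere. Also, if $\zeta\cdot x$ takes distinct values on a set $A$ of at most $k$ points, then the functions $e^{i\,\zeta\cdot x}$ with integers $i=1,\dots,k$ span $\R^A$, by the Vandermonde determinant. All quantities below are real.

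\subsection{Statement}

\begin{theorem}[Sharp primitive counts]
\label{thm:main}
For every $\epsilon>0$, the following hold.
\begin{enumerate}[leftmargin=1.5em,itemsep=3pt]
\item \textbf{Fixed geometry.} For arbitrary bounded observations, $\Kfix=\max_mr_m$. Almost every geometry of this size reproduces all of $\mathcal Y$.
\item \textbf{Lower bound.} For arbitrary bounded observations, the inputs reproduced with fewer than $\kappa$ primitives form a Lebesgue null subset of $\mathcal Y$. Hence $\Kfit\ge\kappa$.
\item \textbf{Fitted geometry.} If $d\ge2$ and each $\cH_m$ is a grid observation of side at most $n$, then
\[
 \Kfit\le\kappa+(d+104)\,Mn^{d-1/3}.
\]
\item \textbf{Complete images.} If in addition $d=2$ and each $\cH_m$ is a complete image, then
\[
 \Kfit\le\kappa+10Mn.
\]
\end{enumerate}
In parts 3 and 4 the grids may differ between channels, and all centers can be taken in $\Omega$.
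\end{theorem}

Parts 1 and 2 are short and come first. For the rest, we reduce to a problem about unnormalized sums on finite point sets, solve it when one channel receives all geometric parameters, and finally divide the primitives among the channels.

\subsection{Fixed geometry and the lower bound}

A fixed geometry spans a space of dimension at most $K$, so $\Kfix\ge\max_mr_m$. Now let $K=\max_mr_m$ and fix $m$. The exponentials $e^{\xi\cdot x}$ with $\xi\ne0$ span a dense subspace of $C(\Omega)$, by Stone--Weierstrass and continuity at $\xi=0$. So there are nonzero $\xi_1,\dots,\xi_K$ such that the vectors $\cH_me^{\xi_k\cdot x}$ span the range of $\cH_m$. With $p_k=s\xi_k$ and $\Sigma_k=sI$,
\[
 g_k(x)=e^{-s|\xi_k|^2/2}\,e^{\xi_k\cdot x-|x|^2/(2s)}.
\]
As $s\to\infty$, we have $g_k\to0$ and $\epsilon e^{s|\xi_k|^2/2}\phi_k\to e^{\xi_k\cdot x}$ uniformly on $\Omega$. Thus $[\cH_m\phi_1\ \cdots\ \cH_m\phi_K]$ has rank $r_m$ for large $s$. This matrix is analytic in the geometry, because exponentiation and inversion are analytic in the Banach algebra $C(\Omega)$. Its rank is therefore $r_m$ almost everywhere. Intersecting over $m$ proves part 1.

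For part 2, let $I$ attain the maximum in~\eqref{eq:kappa} and let $K<\kappa$. The observations in the channels of $I$ depend smoothly on $K(q+|I|)<\sum_{m\in I}r_m$ parameters. They fill a null subset of $\prod_{m\in I}\operatorname{range}\cH_m$. Fubini's theorem and a finite union over $K$ finish the proof.

\subsection{Regular zeros}

Let $\Pi$ be the space of polynomials of degree at most two on $\R^d$, so $\dim\Pi=q+1$. For a tuple $S=(S_1,\dots,S_M)$ of finite subsets of $\R^d$, consider the map
\begin{equation}
 \Pi^K\times\R^{K\times M}\ni(Q,c)\longmapsto\bigl(u_m(x)\bigr)_{m,\ x\in S_m},
 \qquad u_m=\sum_{k=1}^Kc_{k,m}e^{Q_k}.
 \label{eq:U}
\end{equation}
The exponents need not be concave at this stage. We call the output coordinates \emph{rows}. A \emph{regular zero} of a smooth map is a zero at which its differential is surjective. Let $\rho(S)$ be the least $K$ for which~\eqref{eq:U} has a regular zero, with $\rho(S)=0$ if all $S_m$ are empty. This number is unchanged when channels are permuted or one invertible affine map is applied to all the sets.

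We produce regular zeros by the following \emph{limit principle}. Let $U_t$ be obtained from~\eqref{eq:U} by a smooth substitution of parameters and by multiplying rows by nonzero constants, both depending on $t$. Suppose that $U_t\to U_\infty$ locally in $C^1$ as $t\to\infty$, and that $U_\infty$ has a regular zero. Then $\rho(S)\le K$. Indeed, restrict to an affine subspace through that zero on which the differential of $U_\infty$ is invertible. A nondegenerate zero persists under small $C^1$ perturbations, so $U_t$ has a regular zero for large $t$. By the chain rule, so does~\eqref{eq:U}.

\begin{lemma}[Adding and cutting]
\label{lem:cut}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Adding one point to one $S_m$ increases $\rho$ by at most one. In particular, $\rho$ is finite.
\item Let $\lambda$ be affine. Suppose each $S_m$ is split into possibly empty groups $S_m^1,\dots,S_m^L$ such that $\lambda(x)<\lambda(x')$ whenever $x\in S_m^i$, $x'\in S_m^{i'}$ and $i<i'$. Then $\rho(S)\le\sum_i\rho(S_1^i,\dots,S_M^i)$.
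\end{enumerate}
\end{lemma}

\begin{proof}
(i) If the new point is $z$, add $ce^{-t|x-z|^2}$ to channel $m$ only. In the limit the old rows are unchanged, and the new row is $u_m(z)+c$. At an old regular zero, the choice $c=-u_m(z)$ gives a regular zero of the limit map.

(ii) By induction, assume $L=2$. Choose $b_m$ with $\lambda<b_m$ on $S_m^1$ and $\lambda>b_m$ on $S_m^2$. Take sums $u_m^1,u_m^2$ of the optimal lengths for the two tuples, with independent parameters, and put
\[
 u_m=u_m^1+e^{t(\lambda-b_m)}u_m^2.
\]
The exponents remain shared, because $e^{-tb_m}$ is absorbed in the coefficients. Divide each row $x\in S_m^2$ by $e^{t(\lambda(x)-b_m)}$. The limit is the Cartesian product of the two original maps, which has a regular zero.
\end{proof}

\subsection{Normalized fields and native observations}
\label{app:transfer}

Let $\cH_m=D_m\mathcal O_m$ be grid observations of side at most $n$. For a cell $P$ of the grid of channel $m$, let $\mu_P$ be the probability measure that $\mathcal O_m$ integrates against. It is either a point mass at the center or the uniform measure on $P$. For $x_0\in(0,\frac1{2n})^d$, let $z_P$ be the unique point of $\operatorname{supp}\mu_P$ nearest to $x_0$. If $P$ has index $\alpha\in\prod_i\{0,\dots,n_i-1\}$, then in the two cases
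\begin{equation}
 (z_P)_i=\frac{\alpha_i+1/2}{n_i}
 \qquad\text{or}\qquad
 (z_P)_i=\max\Bigl\{\frac{\alpha_i}{n_i},\,(x_0)_i\Bigr\}.
 \label{eq:zP}
\end{equation}
Within one grid, the numbers $|z_P-x_0|^2$ are distinct polynomials in $x_0$. Fix $x_0$ so that their values are distinct within each of the $M$ grids, and order the cells by increasing distance.

Since $\mathcal O_m$ is surjective, $D_m$ has rank $r_m$. Row reduction in this column order shows that prescribing $\cH_mf$ in its range is equivalent to prescribing $r_m$ arbitrary numbers
\begin{equation}
 \ell_P(f)=\mu_P(f)+\sum_{P'\text{ after }P}\beta_{P,P'}\,\mu_{P'}(f),
 \label{eq:echelon}
\end{equation}
one for each pivot cell $P$. Define the \emph{pivot sets} $S_m=\{z_P:P\text{ is a pivot cell of }D_m\}$. Then $|S_m|=r_m$.

\begin{lemma}[Transfer]
\label{lem:transfer}
For the pivot sets, every $y\in\mathcal Y$ is reproduced by $\rho(S)$ primitives with centers in $\Omega$.
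\end{lemma}

\begin{proof}
Let $K=\rho(S)$ and $r=\sum_mr_m$. Near a regular zero, the map~\eqref{eq:U} has a smooth right inverse. So there are a cube $B=[-\eta,\eta]^r$ and parameters $(Q^a,c^a)$, continuous in $a\in B$, whose sums satisfy $u_m^a(z_P)=a_{m,P}$ at all pivot cells.

Put $G_t(x)=e^{-t|x-x_0|^2}$. The polynomials $Q_k^a$ lie in a compact set. For large $t$, each $Q_k^a-t|x-x_0|^2$ is therefore strictly concave, and its maximizer tends to $x_0$ uniformly in $a$. Hence $G_te^{Q_k^a}=\sigma_kg_k$, where $\sigma_k>0$ and $g_k$ is a peak-one Gaussian centered in $\Omega$, both continuous in $a$. With coefficients $\sigma_kc^a_{k,m}$ we obtain
\[
 \widehat f_m=\frac{G_tu_m^a}{\Delta},\qquad
 \epsilon\le\Delta:=\epsilon+\sum_kg_k\le\epsilon+K.
\]

Every neighborhood of $z_P$ has positive $\mu_P$-measure, and $z_P$ is the unique nearest point of the compact support. It follows that $t^{-1}\log\mu_P(G_t)\to-|z_P-x_0|^2$, and that the probability measures $\nu_{P,t}=G_t\mu_P/\mu_P(G_t)$ concentrate at $z_P$. In particular, $\mu_{P'}(G_t)/\mu_P(G_t)\to0$ when $P'$ comes after $P$. The functions $u_m^a$ are uniformly bounded and equicontinuous on $\Omega$, and $1/\Delta\le1/\epsilon$. Thus~\eqref{eq:echelon} gives
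\begin{equation}
 \frac{\ell_P(\widehat f_m)}{\mu_P(G_t)}=a_{m,P}\,\nu_{P,t}(1/\Delta)+o(1)
 \label{eq:signs}
\end{equation}
uniformly in $a\in B$.

Let $\gamma=\eta/(2(\epsilon+K))$, and fix $t$ so large that all errors in~\eqref{eq:signs} are below $\gamma$ in absolute value. The left side is continuous in $a$. It exceeds $\gamma$ on the face $a_{m,P}=\eta$ and is below $-\gamma$ on the opposite face. By the Poincar\'e--Miranda theorem, the vector of left sides takes every value in $[-\gamma,\gamma]^r$. The reproduced inputs thus contain a neighborhood of zero. Multiplying all coefficients by a scalar leaves $\Delta$ unchanged, so every input is reproduced.
\end{proof}

\subsection{Generic rank and periodic cancellation}

For a finite set $A\subset\R^d$ and an integer $k\ge0$, let $\delta_k(A)$ be the least codimension in $\R^A$ of
\[
 e^{\xi_1\cdot x}\,\Pi|_A+\dots+e^{\xi_k\cdot x}\,\Pi|_A,\qquad \xi_1,\dots,\xi_k\in\R^d.
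\]
Almost every choice of the $\xi_i$ attains it. It is translation invariant, and it does not increase when $k$ grows or $A$ shrinks. Let $Z(A)$ be the largest number of zeros on $A$ of a nonzero element of $\Pi$.

\begin{lemma}[Generic rank]
\label{lem:rank}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\delta_k(A)\le\max\{|A|-(q+1)k,\ Z(A)\}$.
\item For $d=2$ and $A=\{0,\dots,4l-1\}\times\{0,1,2\}$, we have $\delta_{2l}(A)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Order $A$ by increasing values of a linear form $\zeta\cdot x$ that is injective on $A$. Take an echelon basis $(\pi_b)_{b\in B}$ of $\Pi|_A$, where $B\subseteq A$, $\pi_b(b)=1$, and $\pi_b$ vanishes at all points before $b$. As $t\to\infty$, the function $e^{-t\zeta\cdot(x-b)}\pi_b(x)$ tends on $A$ to the indicator of $b$. These indicators, together with $k$ spaces that are optimal for $A\setminus B$, span a subspace of $\R^A$ of codimension $\delta_k(A\setminus B)$. Rank is lower semicontinuous, so
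\begin{equation}
 \delta_{k+1}(A)\le\delta_k(A\setminus B).
 \label{eq:peel}
\end{equation}

Statement (i) is trivial if $k=0$ or $|A|\le Z(A)$. Otherwise restriction to $A$ is injective on $\Pi$, so $|B|=q+1$. Now use~\eqref{eq:peel} and induction on $k$.

For (ii), the six-point triangle $T=\{x\in\Z_{\ge0}^2:x_1+x_2\le2\}$ satisfies $\Pi|_T=\R^T$. If $A$ is ordered by a small perturbation of $x_1+x_2$, its first six points form $T$, so $B=T$. Order $A\setminus T$ by a small perturbation of $x_1$. Its first six points form $(3,2)-T$, which is the next set $B$. Two applications of~\eqref{eq:peel} thus remove the first four columns. Repeat this $l$ times.
\end{proof}

The next lemma is the central step. It turns a rank bound into a regular zero at the cost of one term per lattice line. Channel 1 uses the freedom in the exponents, and the other channels use only their coefficients.

\begin{lemma}[Periodic cancellation]
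\label{lem:periodic}
Let $v\in\Z^d$ have coordinates with greatest common divisor one, and let $\lambda$ be affine with $\lambda(x+v)=\lambda(x)+1$. Let $J\ge1$ and $k\ge0$ be integers. Suppose that $S_1\subset\Z^d$ is covered by $R$ lines parallel to $v$ and is the union of the slices
\[
 A_j=\{x\in S_1:j<\lambda(x)<j+1\},\qquad 0\le j<J.
\]
Let $S_2,\dots,S_M\subset\R^d$ have at most $Jk$ points each. Then
\[
 \rho(S)\le Jk+R+\sum_{j=0}^{J-1}\delta_k(A_j).
\]
\end{lemma}

\begin{proof}
\emph{Groups.} Add to $\lambda$ a small generic linear form vanishing on $v$. This preserves the slices and makes $\lambda$ injective on every $S_m$, since points differing by a multiple of $v$ are already separated. For $m\ge2$, split $S_m$ in increasing order of $\lambda$ into groups $S_{m,0},\dots,S_{m,J-1}$ of at most $k$ points.

Choose $\xi_1,\dots,\xi_k$ that attain every $\delta_k(A_j)$ and whose exponentials span $\R^{S_{m,j}}$ for all $m\ge2$ and all $j$. Almost every choice does so. Delete $\delta_k(A_j)$ points from $A_j$ to obtain a set $S_{1,j}$ with
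\begin{equation}
 \sum_{i=1}^ke^{\xi_i\cdot x}\,\Pi|_{S_{1,j}}=\R^{S_{1,j}}.
 \label{eq:onto}
\end{equation}
By Lemma~\ref{lem:cut}(i), it suffices to find a regular zero with $Jk+R$ terms for the remaining points.

\emph{Weights.} For $1\le i<J$, choose $b_{m,i}$ such that $\lambda<b_{m,i}$ on $S_{m,j}$ for $j<i$, and $\lambda>b_{m,i}$ on $S_{m,j}$ for $j\ge i$. In the first channel take $b_{1,i}=i$. Define
\[
 h_{m,j}(x)=-\bigl(\lambda(x)-j-\tfrac12\bigr)^2+2\sum_{i=1}^j(i-b_{m,i}).
\]
Then $h_{m,j}-h_{m,j-1}=2(\lambda-b_{m,j})$. Hence on $S_{m,j}$ we have $h_{m,j}>h_{m,j'}$ for all $j'\ne j$. Note that $h_{m,j}$ depends on $m$ only through a constant, and that $h_{1,j}(x)=h_{1,0}(x-jv)$.

\emph{Cancellation.} Put $\Phi(x)=\sum_{i=1}^ke^{\xi_i\cdot x}$, and define a function on $\bigcup_jS_{1,j}$ by
\[
 F_t(x)=e^{th_{1,0}(x-jv)}\,\Phi(x-jv),\qquad x\in S_{1,j}.
\]
Suppose $x\in S_{1,j}$ and $x'\in S_{1,j'}$ lie on one line parallel to $v$. Then $x'-x$ is an integer multiple of $v$, and comparing values of $\lambda$ shows that the integer is $j'-j$. So $x-jv=x'-j'v$, and $F_t$ is constant on each of the $R$ lines. Choose $\zeta\perp v$ such that $\zeta\cdot x$ separates these lines. By the Vandermonde determinant, there are numbers $\gamma_l(t)$ such that $F_t(x)=\sum_{l=1}^R\gamma_l(t)e^{l\zeta\cdot x}$ exactly on $\bigcup_jS_{1,j}$.

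With free parameters $Q_{j,i}\in\Pi$ and $c_{j,i,m}\in\R$, set
\[
 u_m=\sum_{j=0}^{J-1}e^{th_{m,j}}\sum_{i=1}^kc_{j,i,m}e^{Q_{j,i}}
 -\mathbf 1_{\{m=1\}}\sum_{l=1}^R\gamma_l(t)e^{l\zeta\cdot x}.
\]
These sums have the form~\eqref{eq:U} with $Jk+R$ shared exponents. Divide each row $x\in S_{m,j}$ by $e^{th_{m,j}(x)}$. As $t\to\infty$, that row converges locally in $C^1$ to
\[
 \sum_{i=1}^kc_{j,i,m}e^{Q_{j,i}(x)}-\mathbf 1_{\{m=1\}}\Phi(x-jv).
\]
All these limits vanish at
\[
 Q_{j,i}(x)=\xi_i\cdot(x-jv),\qquad c_{j,i,1}=1,\qquad c_{j,i,m}=0\quad(m\ge2).
\]
At this point, variations of $Q_{j,1},\dots,Q_{j,k}$ affect only the rows of $S_{1,j}$, and they span those rows by~\eqref{eq:onto}. For $m\ge2$, variations of $c_{j,1,m},\dots,c_{j,k,m}$ affect only the rows of $S_{m,j}$, and they span them by the choice of the $\xi_i$. The zero is regular, and the limit principle applies.
\end{proof}

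\subsection{Balanced lattice slices}

Lemma~\ref{lem:periodic} is efficient when the slices have nearly equal sizes and few points on any quadric. A pivot set can be an arbitrary subset of the grid, so both properties must be arranged. A random slope achieves this.

\begin{lemma}[Balanced slices]
\label{lem:slices}
Let $d\ge2$, $A\subseteq\{0,\dots,n-1\}^d$ and $J=\lceil n^{1/3}\rceil$. There are $\tau\in[-1,1]$ and $b\in[0,J]$ such that $\lambda(x)=x_2+\tau x_1+b$ takes no integer value on $A$, and the slices $A_j=\{x\in A:j<\lambda(x)<j+1\}$ satisfy
\[
 Z(A_j)\le10n^{d-3/2},\qquad
 \sum_{j\in\Z}\bigl||A_j|-\bar a_{\lfloor j/J\rfloor}\bigr|\le31n^{d-1/3}.
\]
Here $\bar a_w$ is the mean of $|A_j|$ over the \emph{window} $wJ\le j<(w+1)J$. All nonempty slices lie in $W$ consecutive windows, where $1\le W\le6n/J$.
\end{lemma}

\begin{proof}
The values of $\lambda$ on $A$ lie in $(-n,2n+J)$. This interval meets at most $3n/J+3\le6n/J$ of the intervals $[wJ,(w+1)J)$, which proves the last claim. Let $\Lambda(s)=(1-|s|)_+$. Draw $\tau$ with density $\Lambda$ and, independently, $b$ uniformly from $[0,J]$. Both are uniform modulo one. Almost surely, $\lambda$ takes no integer value on $\Z^d$.

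\emph{Sizes.} Put
\[
 V=\sum_j\bigl(|A_j|-\bar a_{\lfloor j/J\rfloor}\bigr)^2=\sum_j|A_j|^2-\frac1J\sum_w(J\bar a_w)^2.
\]
Given $\tau$, two points whose $\lambda$-values differ by $s$ share a slice with probability $\Lambda(s)$ and a window with probability $\Lambda(s/J)$. Write $\omega(s)=\Lambda(s)-\Lambda(s/J)/J$. Then
\[
 \E V=\sum_{x,x'\in A}\E\,\omega\bigl(x_2-x_2'+\tau(x_1-x_1')\bigr)
 \le n^{2d-2}\sum_{z_1\in\Z}T(z_1),
\]
where $T(z_1)=\sum_{z_2\in\Z}|\E\,\omega(z_2+\tau z_1)|$. Each of $\Lambda(s)$ and $\Lambda(s/J)/J$ sums to one over any translate of $\Z$, so $T\le2$.

For a second bound, let $\Psi(s)=\int(s-u)_+\,\omega(u)\,du$, so that $\Psi''=\omega$. The function $\omega$ is a difference of two even probability densities supported in $[-J,J]$. Hence $\Psi$ vanishes outside $(-J,J)$ and $|\Psi|\le2J$, giving $\sum_{z\in\Z}|\Psi(z)|\le4J^2$. For $z_1\ne0$, integration by parts gives
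\[
 \E\,\omega(z_2+\tau z_1)=\frac{\Psi(z_2+z_1)-2\Psi(z_2)+\Psi(z_2-z_1)}{z_1^2},
\]
so $T(z_1)\le16J^2/z_1^2$. Splitting at $|z_1|=J$ yields $\sum_{z_1}T(z_1)\le2(2J+1)+32J\le38J$. With probability at least $1/2$ we therefore have $V\le76Jn^{2d-2}$. Cauchy--Schwarz over at most $6n$ slices, together with $J\le2n^{1/3}$, then gives the stated bound on the sizes.

\emph{Lines.} Let $\Gamma=\{(i,\lceil-\tau i-b\rceil):0\le i<n\}\subset\Z^2$. Each $A_j$ lies in a translate of $\Gamma\times\{0,\dots,n-1\}^{d-2}$. Every difference $(a,c)$ of two points of $\Gamma$ satisfies $|c+\tau a|<1$.

Put $L=\lceil3\sqrt n\rceil$. Suppose a line contains more than $L$ points of $\Gamma$, and let $(a,c)$ be its shortest lattice step, with $a\ge1$. The extreme points are at least $L$ steps apart, so $a\le n/L$ and $\operatorname{dist}(\tau a,\Z)<1/L$. The probability that such an $a$ exists is at most $2n/L^2\le2/9$. We may thus fix $\tau,b$ for which the size bound holds and every line contains at most $L$ points of $\Gamma$.

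\emph{Quadrics.} Let $\pi\ne0$ be a polynomial of degree at most two in two variables. If $\pi$ vanishes on a line, its zero set is a union of at most two lines, so it has at most $2L\le8\sqrt n$ zeros on $\Gamma$.

Otherwise every line contains at most two zeros of $\pi$. Suppose $\pi$ has $z+1\ge2$ zeros on $\Gamma$, ordered by first coordinate. At least $z/2$ of the consecutive differences $(a,c)$ have $1\le a\le2n/z$. Each $a$ allows at most two values of $c$, so there are at most $4n/z$ such vectors. If a vector $e$ occurs as a difference starting at $x$, then $x$ is a common zero of $\pi$ and the affine function $\pi(\cdot+e)-\pi$. The latter is not identically zero, since otherwise $\pi$ would vanish on $x+\Z e$. So each vector occurs at most twice. Hence $z/2\le8n/z$, that is, $z\le4\sqrt n$. In all cases $Z(\Gamma)\le8\sqrt n$, which settles $d=2$.

For $d\ge3$, expand a nonzero $\pi\in\Pi$ in the monomials of $(x_1,x_2)$. Some coefficient is a nonzero polynomial of degree at most two in $(x_3,\dots,x_d)$. By the Schwartz--Zippel bound it vanishes at no more than $2n^{d-3}$ grid values of these variables. Each such value contributes at most $n$ zeros of $\pi$, and every other value at most $8\sqrt n$. The total is at most $2n^{d-2}+8n^{d-3/2}\le10n^{d-3/2}$.
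\end{proof}

\subsection{Proof of the upper bounds}

\begin{proposition}[One leading channel]
\label{prop:leading}
Let $d\ge2$, let $K\ge0$ be an integer, and let $S_2,\dots,S_M\subset\R^d$ have at most $K$ points each.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $S_1\subseteq\{0,\dots,n-1\}^d$ and $|S_1|\le(q+1)K$, then $\rho(S)\le K+103n^{d-1/3}$.
\item If $d=2$ and $S_1\subseteq\{0,\dots,a-1\}\times\{0,\dots,b-1\}$, where $1\le a,b\le n$ and $ab\le6K+2n$, then $\rho(S)\le K+7n$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Apply Lemma~\ref{lem:slices} to $A=S_1$, and set $k_w=\lceil\bar a_w/(q+1)\rceil$ for each of the $W$ windows. Then $J\sum_wk_w\le K+JW\le K+6n$. Increasing one $k_w$ if necessary, arrange that
\[
 K\le J\sum_wk_w\le K+6n.
\]
Let $v$ be the second coordinate vector. As in Lemma~\ref{lem:periodic}, perturb $\lambda$ to be injective on each $S_m$, preserving the slices and the identity $\lambda(x+v)=\lambda(x)+1$. Split $S_1$ by windows. Split each other $S_m$, in increasing order of $\lambda$, into groups of at most $Jk_w$ points.

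Lemma~\ref{lem:cut}(ii) bounds $\rho(S)$ by a sum over windows. In window $w$, apply Lemma~\ref{lem:periodic} with $\lambda-wJ$, $k=k_w$ and $R=n^{d-1}$. For a slice in this window, Lemma~\ref{lem:rank}(i) gives $\delta_{k_w}(A_j)\le\bigl||A_j|-\bar a_w\bigr|+10n^{d-3/2}$. Altogether,
\[
 \rho(S)\le K+6n+\frac{6n}{J}\,n^{d-1}+31n^{d-1/3}+60n^{d-1/2}\le K+103n^{d-1/3}.
\]

(ii) Apply Lemma~\ref{lem:periodic} once, with
\[
 v=(1,3),\qquad\lambda(x)=\frac{x_2+1/2}{3},\qquad J=\lceil b/3\rceil,\qquad
 k=\max\{2\lceil a/4\rceil,\lceil K/J\rceil\}.
\]
Each slice lies in three consecutive rows, so $\delta_k(A_j)=0$ by Lemma~\ref{lem:rank}(ii). The form $3x_1-x_2$ takes at most $4n$ values on $S_1$, so we may take $R\le4n$. Finally,
\[
 Jk\le\max\{(a+3)(b+2)/6,\ K+J\}\le K+3n.\qedhere
\]
\end{proof}

We now prove parts 3 and 4 of Theorem~\ref{thm:main}. Let $S$ be the pivot sets of Section~\ref{app:transfer}. From each $S_m$ remove the points whose cell index has a zero coordinate. There are at most $dn^{d-1}$ of them. By~\eqref{eq:zP}, the remaining set $S_m'$ is the image of a subset of $\{0,\dots,n-1\}^d$ under a positive diagonal scaling and a translation. Lemma~\ref{lem:transfer} and Lemma~\ref{lem:cut}(i) give
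\begin{equation}
 \Kfit\le\rho(S)\le\rho(S')+Mdn^{d-1}.
 \label{eq:reduce}
\end{equation}

Applying~\eqref{eq:kappa} to $I=\{m:r_m>\kappa\}$ shows that $\sum_m(r_m-\kappa)_+\le q\kappa$; this is trivial if $I$ is empty. Choose real numbers $t_m\ge(r_m-\kappa)_+/q$ with sum $\kappa$, and put $K_m=\lceil t_m\rceil$. Then $\kappa\le\sum_mK_m\le\kappa+M$, and
\begin{equation}
 |S_m'|\le r_m\le\kappa+qt_m\le(q+1)K_m+\sum_{i\ne m}K_i.
 \label{eq:budget}
\end{equation}
Take a linear form $\lambda$ that is injective on every $S_m'$ and is so close to $x_2$ that it preserves all strict inequalities between second coordinates in these sets. By~\eqref{eq:budget}, we can split $S_m'$ in increasing order of $\lambda$ into groups $S_m^1,\dots,S_m^M$ with
\[
 |S_m^m|\le(q+1)K_m,\qquad |S_m^i|\le K_i\quad(i\ne m).
\]
For each $i$, change coordinates affinely so that $S_i^i\subseteq\{0,\dots,n-1\}^d$. The tuple $(S_1^i,\dots,S_M^i)$ then satisfies Proposition~\ref{prop:leading}(i), with $K=K_i$ and channel $i$ in the leading role. Lemma~\ref{lem:cut}(ii) yields
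\[
 \rho(S')\le\kappa+M+103Mn^{d-1/3}.
\]
Together with~\eqref{eq:reduce}, this proves part 3.

For a complete image, the rows of $D_m$ are supported on disjoint rectangular blocks of cells. The distance $|z_P-x_0|$ increases strictly with each index $\alpha_i$, so the pivot of a block is its cell of smallest indices. When $d=2$, the set $S_m'$ is therefore empty or a full rectangular lattice array with sides at most $n$. The form $\lambda$ orders this array row by row. A nonempty group $S_m^m$ thus consists of consecutive rows, of which at most two are incomplete. It lies in an $a\times b$ subarray with $ab\le|S_m^m|+2n\le6K_m+2n$. For an empty group take $a=b=1$. Proposition~\ref{prop:leading}(ii) now gives $\rho(S')\le\kappa+M+7Mn$, and~\eqref{eq:reduce} proves part 4. The centers lie in $\Omega$ by Lemma~\ref{lem:transfer}. \qed

\subsection{Dimension and the remainder term}

\begin{proposition}[Limits of parameter counting]
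Let $M=1$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $d=1$ and $\cH_1$ samples $N$ distinct points, then $\kappa=N/3$ but $\Kfit\ge(N+1)/2$.
\item For every $d\ge2$ and $n\ge1$, some grid observation of side $n$ satisfies
\[
 \Kfit-\kappa\ge\Bigl(\frac1{q+1-d}-\frac1{q+1}\Bigr)n^{d-1}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) \citet{kalai2010} proved that a nontrivial linear combination of $K$ univariate Gaussians with distinct variances has at most $2(K-1)$ real zeros. Suppose $K$ primitives reproduce data of strictly alternating sign. The denominator is positive, so $\sum_kc_{k,1}g_k$ alternates in sign at the $N$ points. A small perturbation makes the variances distinct and preserves these signs. Hence $N-1\le2(K-1)$.

(ii) Sample the $n^{d-1}$ cell centers in one hyperplane $x_d=\text{const}$, so that $\kappa=n^{d-1}/(q+1)$. On this hyperplane, $g_k$ is a positive multiple of a Gaussian in $d-1$ variables. It is determined by that multiple and $q-d-1$ geometric parameters. Including the coefficients, the observations depend smoothly on $K(q+1-d)$ parameters. The argument for part 2 gives $\Kfit\ge n^{d-1}/(q+1-d)$.
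\end{proof}

\end{document}
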